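\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Excitable elements on quenched random graphs near criticality:
exact dynamics, a sharp threshold for collective oscillations, and bistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SIRS-like cellular automata with a probabilistic refractory period on
sparse quenched random graphs whose degree distribution has finite moments. We
take the thermodynamic limit first, and then consider slow recovery and
near-critical coupling: $p_\gamma\to0$ with $\sigma-1=O(p_\gamma)$. Without any
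closure assumption, we prove that the activity obeys a logistic equation with an
explicit memory kernel, with an error that is small uniformly in time. The
kernel depends on the graph only through its branching number $K$, which is the
mean degree for Erd\H{o}s--R\'enyi graphs. In this regime there is a sharp
threshold $K_*\in(1.3,1.6]$, numerically about $1.36$. For $K\ge K_*$ the
activity settles, to leading order, at an explicit constant. For every $1<K<K_*$
there is a supercritical Hopf bifurcation, and a suitably prepared network
oscillates forever, even if its elements have only three states. The fixed point
regains stability at larger coupling. For $K$ close to $1$ it then coexists with
oscillations of large amplitude.
\end{abstract}

\tableofcontents

\section{Introduction}

An excitable element has no rhythm of its own. Whether a large network of such
elements can keep one, in spite of noise, is a basic question in neuroscience
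and in epidemiology. The known mechanisms mostly rely on a clock inside each
element, such as a fixed refractory time or a chain of refractory
stages~\cite{HSD,KA,Girvan}. Rozenblit and Copelli~\cite{RC} showed, by
mean-field analysis and simulations, that this clock may be somewhat noisy. In
their automaton the last refractory state is left with probability $p_\gamma$
per step. For $p_\gamma$ not far from $1$ and strong coupling they found
oscillations, a reentrant transition and bistability. On quenched random graphs
of decreasing connectivity, however, mean field failed: the oscillating phase
shrank and bistability was no longer seen. An analytical account of the quenched
model was left open.

The difficulty is that activity returns to the same sites indefinitely, so
correlations do not close even on a tree. Approximate closures are unreliable on
this point. For the continuous-time SIRS model, the pair approximation predicts
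oscillations at slow loss of immunity which simulations on random regular graphs
do not confirm~\cite{RN,RN2}. The rigorous work on SIRS in random graphs that we
know of deals with survival of the activity~\cite{FGKKP,LN}, and does not
determine its time course.

Here we solve the quenched automaton of~\cite{RC} to leading order, for all
times, in the corner of the phase diagram where recovery is slow and the
coupling is close to critical. There the refractory time of an element is
essentially exponential, so the element has no clock. The graph supplies one. An
avalanche leaves behind a \emph{connected} set of refractory sites, and a later
avalanche can cross this set only when the \emph{last} site on its route has
recovered. The maximum of several exponential times acts as a delay. We compute
this delay and find exactly when it is sharp enough to produce oscillations. In
this corner the trend is opposite to the one observed at strong coupling:
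lowering the connectivity creates both oscillations and bistability.

The model and the results are stated in section~\ref{model}. The evolution
equation is derived in section~\ref{quenched} and its phase diagram is obtained
in section~\ref{phase}. Section~\ref{conclusions} contains concluding remarks,
and the sign of the Lyapunov coefficient is established in the Appendix.

\section{Model and main results}\label{model}

\subsection{Excitable cellular automata}

Fix $\tau\ge2$. Each site of a graph is resting (state $0$), excited (state $1$)
or refractory (states $2,\dots,\tau$). In one time step, a state $s$ with
$1\le s<\tau$ becomes $s+1$. State $\tau$ becomes $0$ with probability
$\gamma\equiv p_\gamma$ and is kept otherwise. A site excited at time $t$ sends
an \emph{arrow} to each neighbour with probability $\sigma_t/K$, and a resting
site which receives an arrow is excited at time $t+1$. All choices are
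independent. The case $\tau=2$ is the three-state probabilistic
Greenberg--Hastings, or discrete-time SIRS, model~\cite{GH,KC,RC}.

\subsection{Random graphs}

Let $D$ be a random degree with finite moments of all orders. With
$(D)_j=D(D-1)\cdots(D-j+1)$, put
\[
 K_j=\frac{\EE (D)_{j+1}}{\EE (D)_j},\qquad K=K_1 .
\]
We assume that the branching number $K$ exceeds $1$, which implies $K_2>0$. The
graph is the configuration model on $N$ sites with degree law $D$, or the
Erd\H{o}s--R\'enyi graph of mean degree $K$. In the latter case $D$ is Poisson
and all $K_j$ equal $K$. The graph is drawn once and then frozen.

At time $0$ each site is independently excited with probability $c\gamma^2$,
where $c>0$, and is resting otherwise. The graphs converge locally in
probability to the unimodular Galton--Watson tree with degree law
$D$~\cite{vdH}, and the state of a site at time $t$ depends only on the ball of
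radius $t$ around it. Hence, as $N\to\infty$, the fraction of excited sites at
time $t$ converges in probability to the probability $\rho_t$ that the root of
this tree is excited. We study the rescaled activity
\[
 \tilde\rho_t=\frac{K_2}{K_0}\,\frac{\rho_t}{\gamma^2}.
\]

As in a hysteresis experiment, the coupling may be varied for a while before it
is fixed. A \emph{schedule} is a Lipschitz function $a:[0,\infty)\to\mathbb R$
which equals a constant $a_\infty>0$ from some time on. We set
\[
 \sigma_t=1+\gamma\,a(\gamma t).
\]
Throughout, $\tau$, $D$, $c$ and the schedule are fixed as $\gamma\to0$.

\subsection{Results}

Define the memory kernel
\begin{equation}\label{kernel}
 k(T)=1-\varphi_K(1-e^{-T}),\qquad \varphi_K(u)=\frac{(K-1)^2u}{(K-u)^2}.
\end{equation}
It decreases from $k(0)=1$ and is $O(e^{-T})$. An equivalent form is
\begin{equation}\label{logistic}
 k=\ell-K\ell',\qquad \ell(T)=\frac1{1+e^{T-b}},\qquad b=-\log(K-1),
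\end{equation}
which gives $\int_0^\infty k=1+\log\frac K{K-1}$.

\begin{theorem}[Evolution equation]\label{T1}
There are constants $0<m_0<M_0$ with the following property. For all small
$\gamma$ there is a Lipschitz function $x:[0,\infty)\to[m_0,M_0]$, with
$x(0)=cK_2/K$, such that $|\tilde\rho_t-x(\gamma t)|\le\gamma^{1/2}$ for all
$t\ge1$ and
\begin{equation}\label{pert}
 x'(T)=x(T)\Big[a(T)-\int_0^Tk(T-S)\,x(S)\,dS+e(T)\Big]
\end{equation}
with $|e(T)|\le\gamma^{1/2}$ for almost all $T\ge0$.
\end{theorem}

The long-time behaviour is therefore governed by Volterra's population equation
\begin{equation}\label{volterra}
 x'=x\,(a_\infty-k*x),\qquad (k*x)(T)=\int_0^\infty k(S)\,x(T-S)\,dS,
\end{equation}
whose positive fixed point is
\[
 x_*=\frac{a_\infty}{1+\log\frac K{K-1}} .
\]

\begin{theorem}[Sharp threshold]\label{T2}
There is a universal constant $K_*\in(1.3,1.6]$ such that the following holds
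for all $\tau\ge2$, $c>0$ and $D$ as above.
\begin{enumerate}
\item[(i)] If $K\ge K_*$, then for every schedule
\begin{equation}\label{steady}
 \lim_{\gamma\to0}\ \limsup_{t\to\infty}|\tilde\rho_t-x_*|=0 .
\end{equation}
\item[(ii)] If $1<K<K_*$, then as $a_\infty$ increases the fixed point
of~\eqref{volterra} loses stability in a supercritical Hopf bifurcation. For
each $a_\infty$ in an open interval above the bifurcation, \eqref{volterra} has
a stable nonconstant periodic solution $x_{\rm per}$, and there is a schedule
ending at $a_\infty$ such that, for every $S>0$,
\begin{equation}\label{periodic}
 \lim_{\gamma\to0}\ \limsup_{t\to\infty}\ \inf_{\phi\in\mathbb R}\
 \max_{0\le s\le S/\gamma}|\tilde\rho_{t+s}-x_{\rm per}(\phi+\gamma s)|=0 .
\end{equation}
In particular, for every small $\gamma>0$ the activity oscillates forever.
\end{enumerate}
\end{theorem}

The constant $K_*$ is the smallest $K$ for which the cosine transform of $k$ is
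nonnegative. Numerical evaluation of formula~\eqref{chi} gives
$K_*\approx1.36$; this value is not used in the proofs. Random regular graphs of
degree at least $3$ have $K\ge2$ and fall under~(i).

\begin{theorem}[Reentrance and bistability]\label{T3}
\begin{enumerate}
\item[(i)] For every $K>1$ and all sufficiently large $a_\infty$, the fixed
point of~\eqref{volterra} is stable, and \eqref{steady} holds for some schedule
ending at $a_\infty$.
\item[(ii)] There is a universal $K_{\rm b}>1$ such that, if $1<K<K_{\rm b}$ and
$a_\infty$ is sufficiently large, the constant schedule $a\equiv a_\infty$
gives, for all small $\gamma$,
\[
 \limsup_{t\to\infty}\tilde\rho_t\ge a_\infty^2/3,\qquad
 \liminf_{t\to\infty}\tilde\rho_t\le e^{-a_\infty}.
\]
\end{enumerate}
Thus for $K<K_{\rm b}$ the steady and the oscillating regime both occur at the
same final parameters.
\end{theorem}

For comparison, the same scaling applied to the mean-field map of~\cite{RC}
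formally gives~\eqref{volterra} with $k(T)=e^{-T}$. This is the limit
of~\eqref{kernel} as $K\to\infty$, and its cosine transform is positive. Mean
field thus misses the oscillations, and also the factor $1+\log\frac K{K-1}$ in
the stationary activity.

\section{Quenched dynamics}\label{quenched}

The idea of the proof of Theorem~\ref{T1} is as follows. On a tree, activity
travels along long non-backtracking paths. At each step it gains a factor
$\sigma$ and may run into a refractory site. We show that the activity and the
obstacles far ahead of it are nearly independent, however long the system has
been running. We then compute the density of obstacles along a line.

\subsection{Planted trees}

We use size-biased trees, in the spirit of~\cite{LPP}. Let $H$ be a tree,
possibly containing infinite rays. Under the \emph{planted law} $\PP_H$, a
vertex of degree $j$ in $H$ has total degree $d$ with probability proportional
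to $(d)_j\PP(D=d)$. Its $d-j$ further neighbours start Galton--Watson trees in
which degree $d$ has probability proportional to $d\,\PP(D=d)$. All degrees are
independent, and the automaton runs on the whole tree. When $H$ is a point this
is the tree of section~\ref{model}. If $v$ has degree $j$ in $H$, the definition
gives
\begin{equation}\label{extend}
 \EE_H\sum_{y\sim v,\ y\notin H}F(y)=K_j\,\EE_{H+vy}F(y).
\end{equation}
All planted trees below have at most six leaves or ends.

By~\eqref{extend}, attaching a path of length $n$ to $H$ multiplies the law by
the normalized number of such paths. This is a Galton--Watson martingale. Its
moments are bounded uniformly in $n$, and it converges in $L^2$ at rate
$K^{-n/2}$, the limit corresponding to a ray. H\"older's inequality then gives,
for $H\subset H'$ and every $\epsilon>0$,
\begin{equation}\label{holder}
 \PP_{H'}(A)\le C_\epsilon\,\PP_H(A)^{1-\epsilon}
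\end{equation}
whenever the event $A$ does not refer to the position of $H'\setminus H$.

\subsection{Decay of correlations at all times}

On regular trees, functions of independent labels have exponentially decaying
correlations~\cite{BSV,BGHV}. The label-dependent part of the spectrum on
general unimodular graphs is treated in~\cite{JT}. We need a version which also
covers the dependence on the random tree itself.

\begin{lemma}\label{mix}
Let $H$ contain a path $v_0\dots v_n$, with $n\ge2h+1\ge3$, whose inner vertices
have degree $2$ in $H$. Deleting them leaves components $H^-\ni v_0$ and
$H^+\ni v_n$. Let $A$ be any event determined by the tree, the states of all
sites at all times, and the position of $H^-$. Let $B$ be such an event for
$H^+$. Let $\PP^-$ (resp.\ $\PP^+$) be the planted law of $H^-$ (resp.\ $H^+$)
with a ray attached at $v_0$ (resp.\ $v_n$). Then
\[
 |\PP_H(A\cap B)-\PP^-(A)\,\PP^+(B)|\le CK^{-h/2},
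\]
where $C$ depends only on the law of $D$.
\end{lemma}

\begin{proof}
By approximation we may assume that $H$ is finite. The states can be generated
from independent identically distributed marks on the vertices, using one
uniform variable per site and time. Call the pair (degree, mark) the
\emph{datum} of a vertex.

Plant only the edge $v_hv_{h+1}$. Its two sides $L\ni v_h$ and $R\ni v_{h+1}$
are independent. Let $f(v_0,v_1)$ be the number of copies of $H^-$, attached at
$v_0$ and avoiding $v_1$, for which $A$ holds, normalized as in~\eqref{extend}.
Put $F=K^{-h}\sum f(v_0,v_1)$, summed over the paths $v_0\dots v_h$ in $L$.
Define $G$ in the same way from $B$ and $R$. Then $f$, $F$ and $G$ have bounded
moments, and
\[
 \PP_H(A\cap B)=\EE[FG],\quad \EE F=\PP^-(A)+O(K^{-h/2}),\quad
 \EE G=\PP^+(B)+O(K^{-h/2}).
\]

Reveal the data level by level, in the order: depth $0$ of $R$, depth $0$ of
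$L$, depth $1$ of $R$, and so on. Let $\phi_j$ be the martingale increment of
$G$ at depth $j$ of $R$, and $\psi_j$ that of $F$ at depth $j$ of $L$. Then
\begin{equation}\label{cov}
 \operatorname{Cov}(F,G)=\sum_{j\ge0}\EE[F\phi_j]+\sum_{j\ge0}\EE[G\psi_j].
\end{equation}

To bound the first sum, look at the tree from a planted edge $v_0v_1$. Let
$\mathcal B_i$ denote the data within distance $i$ of $v_0$. For each path
$\pi=v_0v_1\dots v_{h+1}$, let $\mathcal D_j(\pi)$ denote the data of the
descendants of $v_{h+1}$ at distance $j$ from it. Put
\[
 d_j(\pi)=\EE[f\mid\mathcal B_{h+j},\mathcal D_j(\pi)]-\EE[f\mid\mathcal B_{h+j}].
\]
Given $\mathcal B_{h+j}$, the $\mathcal D_j(\pi)$ are disjoint and independent
parts of the next level. Bessel's inequality therefore gives
$\EE\sum_\pi\sum_jd_j(\pi)^2\le\EE f^2$. By~\eqref{extend}, under the law in
which $\pi$ is planted,
\[
 \EE_\pi\sum_jd_j^2\le K^{-h}\,\EE f^2 .
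\]

The ball $\mathcal B_{h+j}$ contains $L$ down to depth $j$, and contains $R$
exactly down to depth $j-1$. So $\phi_j$ is a function of $\pi$,
$\mathcal B_{h+j}$ and $\mathcal D_j(\pi)$, and its mean given $\pi$ and
$\mathcal B_{h+j}$ is zero. Planting $\pi$ does not change the conditional law
of the data outside $\mathcal B_h$. Hence
$\EE[F\phi_j]=\EE_\pi[f\phi_j]=\EE_\pi[d_j\phi_j]$. Let $W$ be $K^{-h}$ times
the number of vertices at depth $h$ in $L$. The Cauchy--Schwarz and Burkholder
inequalities yield
\[
 \Big|\sum_j\EE[F\phi_j]\Big|
 \le K^{-h/2}\|f\|_2\Big(\EE\Big[W\sum_j\phi_j^2\Big]\Big)^{1/2}
 \le CK^{-h/2}\|f\|_2\,\|W\|_2^{1/2}\,\|G\|_4 .
\]
The second sum in~\eqref{cov} is bounded in the same way, with $n-h-1\ge h$ in
place of $h$.
\end{proof}

\subsection{Words along a path}

Let $h=\lceil20\log(1/\gamma)/\log K\rceil$ and $m=6h$, so that the error in
Lemma~\ref{mix} is $O(\gamma^{10})$. Until the last step of the proof we fix a
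time $t$ and assume
\begin{equation}\label{hyp}
 \rho_s\le M\gamma^2\qquad\text{for all }s\le t .
\end{equation}
We write $\tO(\gamma^\alpha)$ for a quantity bounded by
$C_\epsilon\gamma^{\alpha-\epsilon}$ for every $\epsilon>0$. The constants may
depend on $M$, but never on $t$ or on the planted tree. Powers of $m$ are
absorbed by this notation.

We write $\PP_H(\mathsf w;s)$ for the probability that a specified path in $H$
shows the word $\mathsf w$ at time $s$. The letter $*$ stands for any
non-resting state. All words have length $O(m)$.

A site excited at a positive time received an arrow from a neighbour excited one
step earlier. Iterating gives its \emph{lineage}. Because $\tau\ge2$, a site
excited at time $s$ is not resting at time $s+1$. Consequently lineages never
backtrack, and if an edge shows $10$, the lineage of the excited site does not
pass through the resting one.

\begin{lemma}\label{rare}
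For $s\le t$ and $n\ge1$,
\[
 \PP_H(1;s)=\tO(\gamma^2),\quad \PP_H(*;s)=\tO(\gamma),\quad
 \PP_H(10^n1;s)=\tO(\gamma^4),\quad \PP_H(10^n*;s)=\tO(\gamma^3).
\]
\end{lemma}

\begin{proof}
By~\eqref{holder} we may take $H$ to be the path itself. The first bound
is~\eqref{hyp}. Summing over the time of the last excitation gives
$\PP(*;s)\le M\gamma^2(\tau+1/\gamma)$, which is the second.

Let $j=\min(m,s)$. In the word $10^n1$ both lineages leave the path outwards.
Follow them back for $j$ steps. By~\eqref{extend}, each step of each lineage
contributes a factor $K\cdot\sigma/K=1+O(\gamma)$. So $\PP(10^n1;s)$ is at most
twice the probability that both ends of a planted path of length $n+1+2j$ are
excited at time $s-j$. This is $\tO(\gamma^4)$, by Lemma~\ref{mix} if $j=m$ and
by initial independence if $j=s$.

Suppose that $v_0\dots v_{n+1}$ shows $10^n*$ at time $s\ge1$. Then $v_0$
received an arrow from some $y\ne v_1$. Moreover, either $yv_0\dots v_{n+1}$
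showed $10^{n+1}*$ at time $s-1$, or one of $v_1,\dots,v_n$ has just recovered,
or $v_{n+1}$ has just been excited. Therefore
\[
 \PP(10^n*;s)\le\sigma_{s-1}\PP(10^{n+1}*;s-1)+n\gamma\,\tO(\gamma^2)+\PP(10^n1;s).
\]
Iterate $j$ times, and in the resulting word keep only the two end letters.
Lemma~\ref{mix}, or initial independence, bounds their joint probability by
$\tO(\gamma^3)$.
\end{proof}

Our basic quantity is defined on a planted ray, with the word starting at its
endpoint:
\[
 p_s=\PP_{\rm ray}(10^m;s),\qquad x_s=\frac{K_2}{K}\,\frac{p_s}{\gamma^2}.
\]

\begin{lemma}\label{transport}
Let the path $v_0\dots v_n$, $n\ge1$, start at a leaf of $H$. Let $H'$ be $H$
with one more vertex attached to $v_0$, and extend the path to that vertex. For
$s\le t$,
\begin{align}
 \PP_H(10^n;s+1)&=\sigma_s\,\PP_{H'}(10^{n+1};s)+\tO(\gamma^4),\label{step}\\
 \PP_H(10;s)&=p_s+\tO(\gamma^3).\label{flux}
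\end{align}
\end{lemma}

\begin{proof}
Let $Y$ count the neighbours $y\ne v_1$ of $v_0$ such that, at time $s$, the
path $yv_0\dots v_n$ shows $10^{n+1}$ and $y$ sends an arrow to $v_0$.
By~\eqref{extend}, $\EE_HY=\sigma_s\PP_{H'}(10^{n+1};s)$. Let $A$ be the event
on the left of~\eqref{step}.

If $A$ holds and $Y=0$, then at time $s$ there is a word $10^i*$, $i\ge1$, whose
last site recovers in this step. This has probability $\gamma\,\tO(\gamma^3)$.
If $y$ is counted by $Y$, then $Y=1$ and $A$ holds, unless a second excited site
is adjacent to $v_0\dots v_n$. That site and $y$ are the ends of a word $10^i1$,
$i\ge1$, and the expected number of these is $\tO(\gamma^4)$. So
$\EE_H|Y-1_A|=\tO(\gamma^4)$, proving~\eqref{step}.

By~\eqref{step} and Lemma~\ref{rare},
$\PP_H(10;s)=\PP_{H'}(10;s-1)+\tO(\gamma^3)$. Apply this $\min(m,s)$ times, both
to $H$ and to the ray. The two resulting probabilities are equal if time $0$ has
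been reached. Otherwise they differ by $O(\gamma^{10})$, by Lemma~\ref{mix} with
$B$ the sure event. Finally, $\PP_{\rm ray}(10;s)=p_s+\tO(\gamma^3)$ by
Lemma~\ref{rare}.
\end{proof}

\subsection{Obstacles along a line}

Plant a doubly infinite line, indexed by $\mathbb Z$, and let
$\beta_n=\PP_{\rm line}(0^n*;t)$, with the letter $*$ at site $0$.

\begin{lemma}\label{line}
For $h\le n\le m$,
\[
 \beta_n=\gamma^2\sum_{s<t}k(\gamma(t-s))\,x_s+\tO(\gamma^2).
\]
\end{lemma}

\begin{proof}
Let $\eta_s$ be the configuration on $\Lambda=\{-2m,\dots,2m\}$. Let $V_s(\eta)$
be the probability that the automaton on the \emph{isolated} segment $\Lambda$,
started from $\eta$ at time $s$, shows the word at time $t$. It vanishes for the
resting configuration. Since lineages do not backtrack, all excitations in the
isolated segment disappear within $4m+1$ steps. Site $0$ must be non-resting at
time $t$, so
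\begin{equation}\label{Vbound}
 V_s(\eta)\le2e^{-\gamma(t-s)} .
\end{equation}
Let $\eta'_{s+1}$ be the update of $\eta_s$ which ignores arrows from outside
$\Lambda$. Telescoping gives
\begin{equation}\label{duhamel}
 \beta_n=\EE V_0(\eta_0)+\sum_{s<t}\EE\big[V_{s+1}(\eta_{s+1})-V_{s+1}(\eta'_{s+1})\big],
\end{equation}
and the first term is $\tO(\gamma^2)$.

The bracket vanishes unless there is an \emph{entry} at time $s$, that is, an
arrow from outside $\Lambda$ to a resting site of $\Lambda$. By~\eqref{extend}
and~\eqref{flux}, the expected number of entries at an inner site is
\[
 K_2\,\frac{\sigma_s}K\big(p_s+\tO(\gamma^3)\big)=\gamma^2x_s+\tO(\gamma^3).
\]
At the two end sites it is $\tO(\gamma^2)$. Call an entry \emph{clean} if all of
$\Lambda$ is resting and there is no other entry at that time. Any other entry
comes from the first site of a word $10^i*$ with $i\ge1$, so the expected number
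of such entries is $\tO(\gamma^3)$ per step. By~\eqref{Vbound}, all these errors
of order $\tO(\gamma^3)$ contribute $\tO(\gamma^2)$ to~\eqref{duhamel}.

In the isolated segment, a clean entry at $j$ excites an interval $[j-G,j+G']$,
each site once. The event $\max(G,G')\ge h/2$ has probability $O(\gamma^{10})$
and is determined by the arrows. Its contribution also carries the
factor~\eqref{Vbound}, so it can be discarded. Only sites with $|j|<h/2$ then
contribute. For them $G$ and $G'$ are independent, with
\[
 \PP(G=i)=(1-1/K)K^{-i}\,(1+\tO(\gamma)),\qquad i<h/2 .
\]
Since $G+G'<n$, the word appears exactly when $0$ is the leftmost site of the
interval which has not recovered by time $t$. By translation invariance, the sum
over $j$ is the probability that \emph{some} site of the interval has not
recovered.

For $t-s\ge m$, the sites of the interval fail to recover independently, each
with probability $e^{-\gamma(t-s)}+\tO(\gamma)e^{-\gamma(t-s)/2}$. For exactly
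geometric $G$ and $G'$ we have $\EE u^{1+G+G'}=\varphi_K(u)$. The sum over $j$
is therefore $k(\gamma(t-s))+\tO(\gamma)e^{-\gamma(t-s)/2}$. The times with
$t-s<m$ contribute $\tO(\gamma^2)$. Summing over $s$ proves the lemma.
\end{proof}

\subsection{Closing the equation}

\begin{proof}[Proof of Theorem~\ref{T1}]
A ray extended at its endpoint is again a ray. So~\eqref{step} gives
\begin{equation}\label{master}
 p_{t+1}=\sigma_t\big(p_t-\PP_{\rm ray}(10^m*;t)\big)+\tO(\gamma^4).
\end{equation}
On the ray $v_0v_1\dots$, at time $t$, let $A_n$ be the event that the word
$10^n$ starts at $v_0$. Let $B_n$ be the event that the word $0^n*$ ends at
$v_{m+1}$. The event in~\eqref{master} is $A_{3h}\cap B_{3h}$. It is contained
in $A_1\cap B_h$, and the difference is covered by
\[
 (A_1\setminus A_{3h})\cap B_h\qquad\text{and}\qquad A_1\cap(B_h\setminus B_{3h}).
\]
Lemma~\ref{mix} applies to these two intersections and to $A_1\cap B_h$. We have
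$\PP_{\rm ray}(A_1\setminus A_{3h})=\tO(\gamma^3)$ and $\beta_h=\tO(\gamma)$ by
Lemma~\ref{rare}, and $\beta_h-\beta_{3h}=\tO(\gamma^2)$ by Lemma~\ref{line}.
Hence $\PP_{\rm ray}(10^m*;t)=p_t\beta_h+\tO(\gamma^4)$, and
\begin{equation}\label{recursion}
 x_{t+1}-x_t=\gamma x_t\Big[a(\gamma t)-\gamma\sum_{s<t}k(\gamma(t-s))\,x_s\Big]+\tO(\gamma^2).
\end{equation}
Next, count the arrows received by a resting root. Using~\eqref{flux}, and the
bound on the word $101$ for double counting, we get
\begin{equation}\label{density}
 \rho_{t+1}=\frac{K_0}K\,p_t+\tO(\gamma^3),\qquad\text{that is,}\qquad
 \tilde\rho_{t+1}=x_t+\tO(\gamma).
\end{equation}

It remains to remove assumption~\eqref{hyp}. Consider any solution
of~\eqref{pert} on an initial interval, with $x(0)=cK_2/K$ and
$|e|\le\min(1,a_\infty/4)$. We claim that it stays in an interval $[m_0,M_0]$
which does not depend on $e$.

Let $\alpha=\sup|a|+1$. Then $(\log x)'\le\alpha$, so for $T\ge1$ the integral
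in~\eqref{pert} is at least $k(1)e^{-\alpha}x(T)$. Thus $x$ decreases whenever
$T\ge1$ and $x>\alpha e^\alpha/k(1)$, which gives $M_0$. It follows that
$(\log x)'\ge-\alpha'$, where $\alpha'=\alpha+M_0\int k$. Choose $S_0$ with
$M_0\int_{S_0}^\infty k\le a_\infty/4$. The integral in~\eqref{pert} is then at
most $S_0e^{\alpha'S_0}x(T)+a_\infty/4$. So once the schedule is constant, $x$
increases whenever it is below a fixed positive level. This gives $m_0$.

Take $M=\max\{c,(M_0+1)K_0/K_2\}$, and let $x$ interpolate $x(\gamma s)=x_s$
linearly. Suppose that \eqref{hyp} holds and that $x_s\in[m_0,M_0]$ for
$s\le t$. Applying~\eqref{recursion} at all times up to $t$ shows that $x$ is
Lipschitz and solves~\eqref{pert} on $[0,\gamma(t+1)]$ with $e=\tO(\gamma)$. Here
the error in the Riemann sum is $O(\gamma)$ uniformly in $t$, since $k$ is
monotone and integrable. By the claim, $x_{t+1}\in[m_0,M_0]$.
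By~\eqref{density}, $\rho_{t+1}\le M\gamma^2$. No constant depends on $t$, so
for small $\gamma$ the induction continues forever.
\end{proof}

\section{Phase diagram}\label{phase}

\subsection{The critical connectivity}

Let $\hat k(z)=\int_0^\infty e^{-zT}k(T)\,dT$, and let $\chi$ be the
characteristic function of the probability density $-k'$. Then
$i\omega\hat k(i\omega)=1-\overline{\chi(\omega)}$. Define
\[
 \cC(\omega)=\re\hat k(i\omega)=\frac{\im\chi(\omega)}\omega,\qquad
 X(\omega)=\frac{\omega^2}{1-\re\chi(\omega)} .
\]
The function $X$ extends to a positive continuous function on $[0,\infty)$. The
function $\cC$ is analytic, $\cC(0)>0$, and $\omega^2\cC(\omega)\to-k'(0)>0$ as
$\omega\to\infty$. So $\cC$ has finitely many real zeros.

\begin{lemma}\label{monotone}
There is $K_*\in(1.3,1.6]$ such that $\cC\ge0$ everywhere if and only if
$K\ge K_*$.
\end{lemma}

\begin{proof}
Write $k_K$ for the kernel, and let $K'>K$. The map $\varphi_K$ is a rescaled
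Koebe function. It sends the disc $|u|<K$ conformally onto the plane slit along
$(-\infty,-(K-1)^2/4K]$, and it preserves the sign of the imaginary part. Hence
\[
 \Phi(y)=1-\varphi_{K'}\big(\varphi_K^{-1}(1-y)\big)
\]
is analytic off $[y_0,\infty)$, where $y_0=1+(K-1)^2/4K>1$. It maps the upper
half-plane into itself, and $\Phi(0)=0$. The measure in its Nevanlinna
representation is supported on $[y_0,\infty)$, so all its Taylor coefficients at
$0$ are nonnegative.

Now $k_{K'}=\Phi(k_K)$, and $\cC\ge0$ means that $k(|T|)$ is positive definite.
Products and positive sums preserve positive definiteness. So the set of $K>1$
for which $\cC\ge0$ contains $K'$ whenever it contains $K$. This set is closed.
By Lemma~\ref{hopf} below, it contains $1.6$ but not $1.3$.
\end{proof}

\subsection{Absence of oscillations for $K\ge K_*$}

We use the classical energy method for kernels of positive type~\cite{GLS}.

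\begin{proof}[Proof of Theorem~\ref{T2}(i)]
Suppose that~\eqref{steady} fails. By Theorem~\ref{T1} and the Arzel\`a--Ascoli
theorem, suitable time translates of $x$ converge, as $\gamma\to0$, to a
solution $x\not\equiv x_*$ of~\eqref{volterra} on all of $\mathbb R$ with values
in $[m_0,M_0]$. We show that no such solution exists.

Let $y=x-x_*$, let $y_T=y\,1_{[-T,T]}$, and let $V=y-x_*\log(x/x_*)$. Then
$V'=-y\,(k*y)$. Writing $\mathcal F$ for the Fourier transform,
\[
 Q_T:=\frac1{2\pi}\int\cC\,|\mathcal Fy_T|^2=\int y_T\,(k*y_T)
 =V(-T)-V(T)+O\Big(\sup_{S\le-T}|y(S)|\Big).
\]
In particular $Q_T$ is bounded. Call $\psi$ \emph{admissible} if
$\mathcal F\psi$ is smooth and has compact support avoiding the zeros of $\cC$.
Since $\cC\ge0$, we have $\|\psi*y\|_2^2\le C_\psi\liminf Q_T$ for such $\psi$.
Being uniformly continuous, $\psi*y$ then tends to $0$ at $\pm\infty$.

Any bounded solution $y$ of $y'=-(x_*+y)(k*y)$ with $\psi*y=0$ for all
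admissible $\psi$ vanishes. Indeed, its spectrum is finite and excludes $0$, so
it is a trigonometric polynomial without constant term. If $\omega>0$ were its
highest frequency, the right-hand side would contain the frequency $2\omega$,
because $\hat k(i\omega)\ne0$. The left-hand side would not.

This applies to every limit of translates of $y$ towards $\pm\infty$. Hence
$y\to0$ at $\pm\infty$, and so $Q_T\to0$. But then $\psi*y=0$ for all admissible
$\psi$, and $y\equiv0$.
\end{proof}

\subsection{Linear stability}

We regard~\eqref{volterra} as a semiflow on continuous histories $\xi$ with
$e^{S/2}\xi(S)\to0$ as $S\to-\infty$, normed by $\sup_{S\le0}e^{S/2}|\xi(S)|$.
The characteristic function of the fixed point is
\[
 \Delta(z)=z+x_*\hat k(z),\qquad
 \Delta(i\omega)=x_*\cC(\omega)+i\omega\Big(1-\frac{x_*}{X(\omega)}\Big).
\]

We use two standard facts about smooth equations with exponentially fading
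memory~\cite{Stech,DGVW,DG}. First, if all zeros of $\Delta$ have negative real
part, the fixed point is exponentially stable. Second, suppose that the only
zeros with $\re z\ge0$ are a simple pair $\pm i\omega$. Then for nearby
parameters there is an attracting two-dimensional centre manifold, with normal
form $\zeta'=\zeta(z+c_1|\zeta|^2)+O(|\zeta|^4)$, where $z$ is the zero near
$i\omega$. If $\re c_1<0$, this manifold carries a small exponentially stable
cycle whenever $\re z>0$. This is the supercritical Hopf bifurcation.

To locate the zeros we use the following observation.
\begin{equation}\label{nyquist}
 \text{If $\Delta(i\omega)\notin(-\infty,0)$ for all $\omega\ge0$, then
 $\Delta$ has no zero with $\re z>0$.}
\end{equation}
Indeed, for $\epsilon>0$ the function $\Delta+\epsilon$ avoids $(-\infty,0]$ on
the boundary of a large right half-disc, so it has no zero inside. Hurwitz's
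theorem lets us send $\epsilon\to0$.

The set $\{\cC\le0\}$ is compact and excludes $0$. If $x_*$ is small enough, or
large enough, then $X\ne x_*$ on this set, so $\Delta(i\omega)$ avoids
$(-\infty,0]$. Hence \emph{the fixed point is exponentially stable for all small
and for all large $a_\infty$.} What happens in between is decided by the
following lemma, proved in the Appendix.

\begin{lemma}\label{hopf}
The function $\cC$ takes negative values if $1<K\le1.3$, and is positive if
$K=1.6$. Suppose that $1<K\le1.6$ and that $\cC$ takes negative values. Put
\begin{gather*}
 \omega_1=\inf\{\omega>0:\cC(\omega)<0\},\qquad r=-\chi(\omega_1)\in\mathbb R,
 \qquad\chi_2=\chi(2\omega_1),\\
 J=2(1+r)+\omega_1\overline{\chi'(\omega_1)},\qquad
 U=(1+2r+\chi_2)(3+4r+\overline{\chi_2}).
\end{gather*}
Then:
\begin{enumerate}
\item[(a)] $X'(\omega_1)>0$, which is equivalent to $\re J>0$. Moreover
$X>X(\omega_1)$ on $(\omega_1,\infty)$, and $X<X(\omega_1)$ at any zero of $\cC$
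in $(0,\omega_1)$.
\item[(b)] $\im(JU)>0$.
\end{enumerate}
\end{lemma}

Let $1<K<K_*$ and $x_*=X(\omega_1)$. Then $\re\Delta(i\omega)\ge0$ for
$0\le\omega\le\omega_1$, and $\im\Delta(i\omega)>0$ for $\omega>\omega_1$.
By~\eqref{nyquist} and~(a), the only zeros with $\re z\ge0$ are $\pm i\omega_1$.
They are simple, since $\Delta'(i\omega_1)=J/(1+r)$.

These zeros move to the right as $x_*$ increases. To see this, write
$z=i(\omega-i\mu)$. The equation $\Delta(z)=0$ reads $x_*=\Xi(\omega-i\mu)$,
where $\Xi$ is the analytic continuation of
$\omega^2/(1-\overline{\chi(\omega)})$. We have
$\re\Xi'(\omega_1)=X'(\omega_1)>0$. So $\omega$ increases with $x_*$, and $\mu$
has the sign of $\im\Xi(\omega)$, which is that of $-\cC(\omega)$. Just to the
right of $\omega_1$ this sign is positive.

It remains to find $c_1$. The function $y=x/x_*-1$ solves
$y'=-x_*(1+y)(k*y)$. There is no cubic term. The second derivative of the
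right-hand side, evaluated on exponentials $e^{zT}$ and $e^{z'T}$, is
$B(z,z')=-x_*(\hat k(z)+\hat k(z'))$. At $\omega=\omega_1$,
\[
 B(i\omega,-i\omega)=0,\qquad B(i\omega,i\omega)=2i\omega,\qquad
 B(2i\omega,-i\omega)=i\omega-\Delta(2i\omega).
\]
The standard formula~\cite{Stech,DGVW} therefore reduces to
\[
 c_1=\frac{B(i\omega,i\omega)\,B(2i\omega,-i\omega)}{2\Delta'(i\omega)\,\Delta(2i\omega)}
 =-i\omega(1+r)\,\frac{1+2r+\overline{\chi_2}}{J\,(3+4r+\overline{\chi_2})},
\]
where we used $2i\omega/\Delta(2i\omega)=4(1+r)/(3+4r+\overline{\chi_2})$. Thus
$\re c_1$ is a positive multiple of $-\im(JU)$. By~(b), the bifurcation is
supercritical for every $K\in(1,K_*)$.

\subsection{From the equation to the network}

\begin{proof}[Proof of Theorems~\ref{T2}(ii) and~\ref{T3}(i)]
Let $\Gamma$ be the exponentially stable cycle, or fixed point, found above.
Choose a smooth positive function $\check x$ with $\check x(0)=cK_2/K$ which
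follows $\Gamma$ for $T\ge1$. It solves~\eqref{pert} with $e=0$ and with
\[
 \check a(T)=\frac{\check x'(T)}{\check x(T)}+\int_0^Tk(T-S)\,\check x(S)\,dS
 =a_\infty+O(e^{-T})
\]
in place of $a$. Let the schedule equal $\check a$ on $[0,T_0]$, equal
$a_\infty$ after $T_0+1$, and be linear in between.

Let $x$ be given by Theorem~\ref{T1}, extended by its initial value to negative
times. By Gronwall's inequality, $x\to\check x$ on $[0,T_0]$ as $\gamma\to0$. So
for large $T_0$ and small $\gamma$, its history at time $T_0$ is as close to
$\Gamma$ as we wish. After $T_0$ it solves~\eqref{volterra}, up to an error
$O(\gamma^{1/2}+e^{-T})$ in the growth rate.

Choose $T_1$ such that, near $\Gamma$, the semiflow over time $T_1$ at least
halves the distance to $\Gamma$. Let $d_n$ be the distance to $\Gamma$ of the
history of $x$ at time $T_0+nT_1$. As long as $d_n$ is small, Gronwall's
inequality gives
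\[
 d_{n+1}\le\tfrac12d_n+C\big(\gamma^{1/2}+e^{-T_0-nT_1}\big).
\]
Fix $T_0$ large. Then $d_n$ stays small for all $n$, and
$\limsup d_n=O(\gamma^{1/2})$. With Theorem~\ref{T1}, this
gives~\eqref{periodic} for the cycle and~\eqref{steady} for the fixed point.
\end{proof}

\subsection{Bistability}

For $K$ close to $1$ the kernel is nearly a step function of length $b$, and the
activity comes in short pulses separated by long quiet intervals. The picture is
similar to the entry--exit description of slow--fast SIRS equations~\cite{JKPS}.

\begin{proof}[Proof of Theorem~\ref{T3}(ii)]
Write $a=a_\infty$ and $x_0=x(0)$. We take $b$ large, then $a$ large, then
$\gamma$ small. By~\eqref{logistic}, $k(1)\ge0.99$ and $k(T)\le3e^{b-T}$.
Moreover $b^{-1}\int_0^{\vartheta b}k\to\min(\vartheta,1)$ as $b\to\infty$.

We construct times $0=T_0<T_0'<T_1<T_1'<\cdots$ such that:
\begin{itemize}
\item $x=x_0$ at all these times, and $x\le x_0$ on $[T_n',T_{n+1}]$;
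\item $T_n'\le T_n+1$ and $\int_{T_n}^{T_n'}x\in[1.96a,2.05a]$;
\item $T_{n+1}-T_n\in[1.9b,2.2b]$.
\end{itemize}
Suppose this has been done up to $T_n$. At later times, the earlier pulses and
the intervals on which $x\le x_0$ contribute to the integral in~\eqref{pert} at
most
\[
 2.05a\sum_{j\ge1}3e^{b+1-1.9jb}+x_0\int_0^\infty k\le0.01a .
\]

Let $Y(T)=\int_{T_n}^Tx$. For $T\le T_n+1$,
\[
 0.98a-Y\le\frac{dx}{dY}=\frac{x'}x\le1.01a-0.99Y .
\]
Hence $Y(0.98a-Y/2)\le x-x_0\le Y(1.01a-0.495Y)$. For $Y\le1.9a$ this gives
$x\ge x_0+0.03aY$, so $Y$ reaches $1.9a$ in time $O(a^{-1}\log a)$. On the way,
$x$ exceeds $0.48a^2$. Afterwards $x'/x\le-0.8a$, so $x$ returns to $x_0$ in a
further time $O(a^{-1}\log a)$. This defines $T_n'$, and the two bounds on
$x-x_0$ give $Y(T_n')\in[1.96a,2.05a]$.

After $T_n'$, and as long as $x\le x_0$,
\[
 0.98-2.05\,k(T-T_n')\le\frac{x'}{ax}\le1.01-1.96\,k(T-T_n).
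\]
Integrate from $T_n'$ to $T=T_n+\vartheta b$. Up to terms which vanish as
$b\to\infty$,
\[
 0.98\vartheta-2.05\min(\vartheta,1)\le\frac{\log(x/x_0)}{ab}
 \le1.01\vartheta-1.96\min(\vartheta,1).
\]
The exact integral of the upper bound is convex in $T$, vanishes at $T_n'$ and
is negative at $\vartheta=1.9$. The lower bound is positive at $\vartheta=2.2$.
So $x$ next reaches $x_0$ at a time $T_{n+1}$ in the required range, which
completes the induction. At $\vartheta=1$ we have $x\le x_0e^{-0.9ab}$. The
claim now follows from Theorem~\ref{T1}.
\end{proof}

\section{Concluding remarks}\label{conclusions}

For slow recovery and near-critical coupling, the quenched correlations of the
automaton reduce to the single function~\eqref{kernel}. It is the probability
that a stretch of path excited by one avalanche is still blocked after a time
$T$. The kernel does not depend on the number of refractory states, and it
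depends on the degree distribution only through $K$. Oscillations of nonvanishing
relative amplitude can be sustained exactly when $K<K_*$. The three phenomena
found in~\cite{RC} at strong coupling, namely a supercritical onset, a return of
the fixed point to stability, and bistability, all reappear here. In this regime
they are produced by the frozen connectivity.

The limits of these results should be kept in mind. We take $N\to\infty$ first,
and do not estimate how long a finite network keeps oscillating.
Theorem~\ref{T2}(i) is a leading-order statement: it does not exclude
oscillations whose relative amplitude vanishes with $p_\gamma$, and it says
nothing about strong coupling. Theorem~\ref{T2}(ii) uses a schedule to reach the
basin of the cycle, whereas Theorem~\ref{T3}(ii) needs none. It would be
interesting to know whether, for $\tau\ge3$, the oscillating region found here
is connected to the one found in~\cite{RC}.

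\appendix
\section{Sign of the Lyapunov coefficient}

We prove Lemma~\ref{hopf}. Let $1<K\le1.6$ and $w=(K-1)/K\le3/8$.

\subsection*{An explicit formula}

Extend $k$ to $\mathbb R$ by~\eqref{logistic}. Since $-\ell'$ is the logistic
density centred at $b$, the Fourier transform of $-k'$ over the whole line is
$(1+iK\omega)e^{i\omega b}\pi\omega/\sinh\pi\omega$. For $T>0$ and $u=e^{-T}$,
\[
 k(-T)-1=w^2\sum_{n\ge0}(n+1)\,w^n\,u(1-u)^{n+1}.
\]
Subtracting the negative half-line term by term, with beta integrals, gives
\begin{equation}\label{chi}
 \chi=Ae^{i\theta}+\cE,\qquad
 A=\sqrt{1+K^2\omega^2}\,\frac{\pi\omega}{\sinh\pi\omega},\qquad
 \theta=b\omega+\arctan K\omega,
\end{equation}
where, with $\nu=\omega-2/\omega$,
\[
 \cE=-\frac{w^2\Psi}{3+i\nu},\qquad \Psi=\sum_{n\ge0}\prod_{j<n}g_j,\qquad
 g_j=\frac{w(j+2)^2}{(j+1)(j+3+i\omega)} .
\]

Each $g_j$ lies in the fourth quadrant, and $|g_j|\le g:=4w/3\le1/2$. The tails
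$\Psi_n=1+g_n\Psi_{n+1}$ have modulus at most $2$, and hence nonnegative real
part. Backward induction on truncated series gives $\im\Psi\le0$. Also
$\Psi=1+g_0+g_0g_1\Psi_2$ gives $\re\Psi\ge1/2$. We have
$|3+i\nu|\ge\max(3,2/\omega)$. For each $g_j$, and for $3+i\nu$, the logarithmic
derivative has modulus at most $1/\omega$. Therefore
\begin{gather}
 |\cE|\le\min\Big\{\frac{w^2}{3(1-g)},\,w^2\omega\Big\},\qquad
 \omega|\cE'|\le\frac{w^2}{3(1-g)^2},\label{E1}\\
 \im\cE\ge\frac{w^2\nu\re\Psi}{9+\nu^2},\qquad
 |\im\cE|\le w^2\Big(\frac16+\frac g{3(1-g)}\Big).\label{E2}
\end{gather}
In particular $\im\cE\ge-w^2/3$ always, and $\im\cE\ge0$ for $\omega\ge\sqrt2$.

The phase $\theta$ is increasing and concave in $\omega$, and decreasing in $K$.
Both $A$ and $w^2/A$ increase with $K$. Since
$\pi\omega\coth\pi\omega-1=\sum_{n\ge1}2\omega^2/(\omega^2+n^2)$,
\begin{equation}\label{A}
 0\le-\frac{\omega A'}A=\pi\omega\coth\pi\omega-1-\frac{K^2\omega^2}{1+K^2\omega^2}
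 \le\pi\omega\coth\pi\omega-1-\frac{\omega^2}{1+\omega^2}\le\pi\omega .
\end{equation}
The next-to-last expression increases with $\omega$. By these monotonicities,
each numerical bound below follows from an evaluation at an endpoint.

If $\theta\le\pi/2$, then $\omega\le1.1$ and $\sin\theta\ge\sin\arctan K\omega$.
So $A\sin\theta\ge0.21\omega>|\cE|$, and $\cC>0$ there. We also note that
\begin{equation}\label{U}
 \re U\ge(1+2r-|\chi_2|)(3+4r-|\chi_2|),\qquad \im U=2(1+r)\im\chi_2,
\end{equation}
and that $X'$ has the sign of $2(1-\re\chi)+\omega\re\chi'$.

\subsection*{The case $1.3\le K\le1.6$}

We have $\cC>0$ in three further ranges.
\begin{itemize}
\item If $\omega\le\sqrt2$ and $\theta\ge\pi/2$, then $\theta\le2.78$ and
$A\ge0.218$. So $A\sin\theta>0.07>w^2/3$.
\item If $\omega\ge\sqrt2$ and $\theta<\pi$, then $A\sin\theta>0$ and
$\im\cE\ge0$.
\item If $\omega\ge3.2$, then $\im\cE\ge w^2\nu/(18+2\nu^2)>A$. Indeed, the
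ratio of the last two quantities increases with $K$ and with $\omega$. At
$K=1.3$, $\omega=3.2$ they are $0.00438\ldots$ and $0.00370\ldots$
\end{itemize}
For $K=1.6$ we have $\theta(3.2)<3.02$, so $\cC>0$ everywhere. In general
$\theta(1.6)<3.05$, so all positive zeros of $\cC$ lie in $(1.6,3.2)$.

For $\omega\ge1.6$ we have $A\le0.182$, $\omega A\le0.291$ and
$\theta'\le1.52$. By~\eqref{E1} and~\eqref{A},
\[
 |\chi|\le0.182+0.094=0.276,\qquad
 \omega|\chi'|\le0.291\sqrt{\pi^2+1.52^2}+0.188<1.21 .
\]
Thus $2|\chi|+\omega|\chi'|<2$, so $X'>0$ on $[1.6,\infty)$. This proves~(a).

Since $2\omega_1>3.2$, we have $\im\chi_2>0$. With $|r|,|\chi_2|\le0.276$,
\eqref{U} shows that $U$ lies in the open first quadrant. Also $\re J>0$ and
$\im J=-\omega_1\im\chi'(\omega_1)\ge0$. This proves~(b).

\subsection*{The case $1<K\le1.3$}

Now $g\le4/13$, and \eqref{E1}--\eqref{E2} give
\[
 |\cE|\le0.026,\qquad|\im\cE|\le0.315w^2,\qquad\omega|\cE'|\le0.696w^2\le0.038 .
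\]
If $\theta\le\pi+0.17$, then $\omega\le1.8$ and $w^2/A\le0.53$. Hence
$|\im\cE|\le0.167A<A\sin0.17$. So $\cC>0$ for $\theta\le\pi-0.17$, and $\cC<0$
at $\theta=\pi+0.17$.

Consider any zero $\omega$ of $\cC$ with $|\theta-\pi|\le0.17$, and define $r$,
$\chi_2$ and $J$ at this zero. There $|\sin\theta|=|\im\cE|/A$, and
$r\ge A-0.026>0$. Since $A\le1$, we get $A/(1+r)\le0.507$. Furthermore,
\begin{gather*}
 \omega\theta'=\theta-\arctan K\omega+\frac{K\omega}{1+K^2\omega^2}\le3.32,\\
 \im J\ge A\,\omega\theta'|\cos\theta|-\omega|A'\sin\theta|-\omega|\cE'|,\\
 \omega|\re\chi'|\le\omega|A'|+A\,\omega\theta'|\sin\theta|+\omega|\cE'| .
\end{gather*}
These yield the following bounds.
\begin{center}
\begin{tabular}{lccc}
\hline
 & & $\omega\le1$ & $1\le\omega\le1.8$\\
\hline
$w^2/A$ & $\le$ & $0.12$ & $0.53$\\
$|\sin\theta|$ & $\le$ & $0.038$ & $0.167$\\
$\omega|\cE'|/A$ & $\le$ & $0.084$ & $0.37$\\
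$\omega|A'|/A$ & $\le$ & $1.66$ & $3.9$\\
$\omega\theta'$ & $\ge$ & $2.67$ & $2.16$\\
$\im J/A$ & $\ge$ & $2.5$ & $1.1$\\
$\omega|\re\chi'|/(1+r)$ & $\le$ & $0.95$ & $2.45$\\
$-\im\chi_2/A$ & $\le$ & $1.04$ & $0.173$\\
\hline
\end{tabular}
\end{center}
In the last row, the first entry uses $-\im\chi_2\le A+0.315w^2$. The second
uses $\im\cE(2\omega)\ge0$ and $A(2\omega)\le2A(\omega)/\cosh\pi\omega$. Since
$\im J>0$, the function $\im\chi$ decreases through every zero in this window.
So there is only one such zero, and it is $\omega_1$.

For $\pi-0.17\le\theta\le3\pi/2$ we have $\re\chi\le0.026$ and
$\omega\re\chi'\ge-0.17\pi-0.038$, so $X'>0$. For $\theta\ge3\pi/2$, concavity
of $\theta$ gives $\omega>\sqrt2\,\omega_1$. There
$X(\omega)\ge\omega^2/2>\omega_1^2>X(\omega_1)$. This proves~(a).

Finally, $A$ is decreasing, so $|\chi_2|\le r+0.052$. By~\eqref{U},
$\re U\ge2.79(1+r)^2$. If $\im\chi_2\ge0$, then (b) is immediate. Otherwise,
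\[
 \frac{\im(JU)}{A(1+r)^2}\ge2.79\,\frac{\im J}A
 -2\Big(2+\frac{\omega|\re\chi'|}{1+r}\Big)\frac{|\im\chi_2|}A .
\]
By the table, the right-hand side is at least $6.97-6.14$ for $\omega\le1$, and
at least $3.06-1.54$ for $\omega\ge1$. This proves~(b). \qed

\end{document}
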